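# Maximal learnable families with finite and with infinite languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the maximal extensions of families of languages that are identifiable from positive data. De Jongh and Vargas Sandoval conjectured that a finitely identifiable family has either finitely many or continuum many maximal non-effectively identifiable extensions. They proved this for families of equinumerous finite languages, and it has since been proved for all families of finite languages. We prove the conjecture with no restriction on the languages. We also show that it remains true when the learner is allowed $k$ guesses instead of one, for every finite $k$, and we give an exact criterion separating the two cases. A maximal extension always exists, which answers another question of the same authors. For each $k$, the possible numbers of maximal extensions are precisely $1,2,3,\ldots$ and $2^{\aleph_0}$. With an infinite ordinal bound on the guesses there are no maximal families.

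**Keywords:** formal learning theory, finite identification, mind changes, maximal extensions, anti-chains, $k$-Sperner families

## 1 Introduction

In Gold's model of learning [6], a learner reads an enumeration of an unknown language and has to settle on a correct description of it. Angluin [1] characterized the indexed families for which this is possible by means of finite tell-tale sets. A learner with only one guess performs *finite identification*, which was characterized in a similar way by Mukouchi [11] and by Lange and Zeugmann [7]. Between the two models lie the learners with a bounded number of mind changes [8, 12]. Their power, when they are not required to be computable, was described in topological terms by Luo and Schulte [9].

De Jongh and Vargas Sandoval [2] studied the *maximal* finitely identifiable families (see also [14]). They conjectured that a family which is finitely identifiable from positive data has either finitely many or continuum many maximal non-effectively identifiable extensions. They proved this when all languages have the same finite size [2, Theorem 13]. The strongest later result known to us is due to Nieto-de la Rosa, Ramos-García, Vargas-Sandoval and de Jongh [13]. It says that an anti-chain in the poset of finite subsets of $\mathbb N$ extends to finitely many or to continuum many maximal anti-chains, and it settles the conjecture for families of finite languages.

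Infinite languages change the problem. An anti-chain need no longer be identifiable, and neither need the union of an increasing sequence of identifiable families. For this reason even the existence of one maximal extension was left open in [2, Section 4].

In this work we prove the conjecture for arbitrary languages and for any finite number of guesses. Our main result, Theorem 3, implies that **every family identifiable from positive data with at most $k$ guesses has either a positive finite number or exactly $2^{\aleph_0}$ maximal extensions that are non-effectively identifiable with at most $k$ guesses.** It also tells which alternative holds. The case $k=1$ is the full conjecture of [2]. For finite languages, the theorem extends the result of [13] from anti-chains to families without chains of $k+1$ sets. Our proofs do not use the counting results of either paper.

After the preliminaries, Section 3 gives conditions under which finite languages can be added to a learnable family. In Section 4 we show that adding them in order of size always produces a maximal family. Section 5 contains the counting. There we study the minimal obstructions to extending a family, prove the main theorem, and show that every positive integer occurs as a number of maximal extensions. Finally, Section 6 shows that the bound on the guesses has to be finite.

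## 2 Preliminaries

A *language* is any subset of $\mathbb N$, and a *family* is a set of languages. The symbol $\subset$ denotes proper inclusion. A *presentation* of $L$ is an infinite sequence of numbers and pause symbols in which the numbers that occur are exactly the elements of $L$. A *learner* is a function, not necessarily recursive, which assigns to each finite sequence either a language, called a *guess*, or the symbol $\uparrow$.

**Definition 1** Let $k\ge1$. A family $\mathcal L$ is *$k$-nepfi* if there is a learner which, on every presentation of every $L\in\mathcal L$, makes at least one and at most $k$ guesses, the last of them being $L$. A $k$-nepfi family is *maximal* if it is not properly contained in another one. We write $\mathrm{ext}_k(\mathcal L)$ for the number of maximal $k$-nepfi families containing $\mathcal L$.

Thus $k$ guesses amount to $k-1$ mind changes. The $1$-nepfi families are the *nepfi* (non-effectively positively finitely identifiable) families of [2]. They include the *pfi* families, which are the indexed families finitely identified by a recursive learner. Subfamilies of $k$-nepfi families are $k$-nepfi, so a $k$-nepfi family is maximal iff no single language can be added to it.

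**Definition 2** A *$k$-grading* of $\mathcal L$ is a map $g:\mathcal L\to\{1,\ldots,k\}$ such that every $L\in\mathcal L$ has a finite subset $D_L$, its *tell-tale*, with
$$g(K)<g(L)\quad\text{for all }K\in\mathcal L\setminus\{L\}\text{ such that }D_L\subseteq K .$$

For $k=1$ these tell-tales are the usual definite finite tell-tale sets (DFTTs). The next theorem restates the characterization of Luo and Schulte. We include a proof in our notation.

**Theorem 1.** *([9]) A family is $k$-nepfi iff it has a $k$-grading.*

*Proof.* Given a learner for $\mathcal L$, let $m(L)$ be the largest number of guesses it makes on a presentation of $L$. Take a presentation attaining this number, let $\tau$ be the initial segment on which the last guess is made, and let $D_L$ be the set of numbers in $\tau$. If $D_L\subseteq K\in\mathcal L\setminus\{L\}$, then $\tau$ extends to a presentation of $K$, on which the learner must guess again. So $m(K)>m(L)$, and $g=k+1-m$ is a $k$-grading.

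Conversely, let $g$ be a $k$-grading and let $S$ be the set of numbers seen so far. At most one $L\in\mathcal L$ satisfies $D_L\subseteq S\subseteq L$, since each of two such languages would have a smaller grade than the other. The learner guesses this $L$ if it exists and differs from its latest guess. Successive guesses have decreasing grades, so there are at most $k$ of them. On a presentation of $L$ we have $D_L\subseteq S\subseteq L$ from some point on, so the last guess is $L$. □

If $L\subset K$ are members of a graded family, then $g(K)<g(L)$. Hence a $k$-nepfi family has no chain of $k+1$ members. For families of finite languages this condition is also sufficient: grade $F$ by the length of a longest chain starting at $F$, and let $F$ be its own tell-tale.

Distinct members have distinct tell-tales, so every $k$-nepfi family is countable. In particular, there are at most $2^{\aleph_0}$ such families.

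The following lemma shows that maximality can be tested on finite languages.

**Lemma 1.** *Let $\mathcal M\cup\{X\}$ be $k$-nepfi, where $X\notin\mathcal M$ is infinite. There is a finite $D\subset X$ such that, for every finite $H$ with $D\subseteq H\subset X$, we have $H\notin\mathcal M$ and $\mathcal M\cup\{H\}$ is $k$-nepfi.*

*Proof.* Take a $k$-grading $g$ of $\mathcal M\cup\{X\}$ and let $D=D_X$. If $H\in\mathcal M$, we would have both $g(H)<g(X)$ and $g(X)<g(H)$. So $H\notin\mathcal M$. Give $H$ the grade and the tell-tale of $X$. Every tell-tale contained in $H$ is contained in $X$, so we obtain a $k$-grading of $\mathcal M\cup\{H\}$. □

## 3 Adding finite languages

From here through Subsection 5.3 we fix $k\ge 1$ and a $k$-nepfi family $\mathcal L$. We write $\mathcal L_{\rm fin}$ for the family of its finite members. First consider the difficulty caused by the other members.

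**Example 1** Let $E$ be the set of even numbers and $F_n=\{0,2,\ldots,2n\}\cup\{2n+1\}$. Each family $\{E,F_0,\ldots,F_n\}$ is nepfi. Their union is an anti-chain, but it is not nepfi, since every finite subset of $E$ lies in some $F_n$.

The pointwise minimum of all $k$-gradings of $\mathcal L$ is again a $k$-grading: for each $L$, use the tell-tale from a grading that attains the minimum at $L$. We call this least grading $\rho$ and fix tell-tales $D_L$ for it. For a finite set $F$, let
$$r(F)=\max\{\rho(L): F\subset L\in\mathcal L\},$$
with $r(F)=0$ if there is no such $L$. Note that $F\subseteq G$ implies $r(F)\ge r(G)$.

From now on a *chain* is a finite family of finite sets, linearly ordered by inclusion. If $H$ belongs to a chain $\mathcal E$, then $\mathcal E_{<H}$ and $\mathcal E_{>H}$ denote the parts of $\mathcal E$ strictly below and strictly above $H$.

**Definition 3** The *weight* of a nonempty chain $\mathcal E$ is $w(\mathcal E)=|\mathcal E|+r(\max\mathcal E)$. A family $\mathcal A$ of finite sets is *admissible* if every nonempty chain in $\mathcal L_{\rm fin}\cup\mathcal A$ has weight at most $k$.

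A family is admissible iff all its finite subfamilies are. We will use three simple facts.

- **(W1)** If $H\in\mathcal E$ and $\mathcal E_{>H}\subseteq\mathcal L$, then $w(\mathcal E)\le|\mathcal E_{<H}|+1+r(H)$.
- **(W2)** A nonempty chain $\mathcal E\subseteq\mathcal L_{\rm fin}$ has $w(\mathcal E)\le\rho(\min\mathcal E)$. In particular, the empty family is admissible.
- **(W3)** Let $L\in\mathcal L$ be infinite and let $H\supseteq D_L$ be finite. If $H\subset L$, then $H\notin\mathcal L$ and $r(H)=\rho(L)$. Otherwise $r(H)<\rho(L)$.

To see these, note that $\rho(G)\ge r(G)+1$ for $G\in\mathcal L_{\rm fin}$. So $r(F)\ge r(G)+1$ whenever $F\subset G\in\mathcal L_{\rm fin}$, and (W1) and (W2) follow. For (W3), every member other than $L$ which contains $H$ has grade below $\rho(L)$, while a member properly contained in $L$ has grade above $\rho(L)$.

**Lemma 2.** *Let $\mathcal A$ be a family of finite sets.*

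1. *If $\mathcal L\cup\mathcal A$ is $k$-nepfi, then $\mathcal A$ is admissible.*
2. *If $\mathcal A$ is admissible and satisfies the following condition, then $\mathcal L\cup\mathcal A$ is $k$-nepfi.*

   $(*)$ *Every infinite $L\in\mathcal L$ has a finite subset $T$ such that $w(\mathcal E)<\rho(L)$ for all nonempty chains $\mathcal E\subseteq\mathcal L_{\rm fin}\cup\mathcal A$ with $T\subseteq\min\mathcal E$.*
3. *If $\mathcal A$ is admissible and its members have bounded size, then $\mathcal L\cup\mathcal A$ is $k$-nepfi.*

*Proof.* 1. Let $g$ be a $k$-grading of $\mathcal L\cup\mathcal A$. On $\mathcal L$ we have $g\ge\rho$, so $g(F)\ge r(F)+1$ for every finite member $F$ of $\mathcal L\cup\mathcal A$. For a nonempty chain $\mathcal E$ of such members, this gives
$$k\ge g(\min\mathcal E)\ge g(\max\mathcal E)+|\mathcal E|-1\ge w(\mathcal E).$$

2\. For infinite $L\in\mathcal L$ put $g(L)=\rho(L)$. For $F\in\mathcal L_{\rm fin}\cup\mathcal A$, let $g(F)$ be the largest weight of a chain in $\mathcal L_{\rm fin}\cup\mathcal A$ with minimum $F$. All values lie in $\{1,\ldots,k\}$.

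A finite member $F$ is its own tell-tale. Indeed, let $F\subset K\in\mathcal L\cup\mathcal A$. If $K$ is finite, we can put $F$ below any chain starting at $K$, so $g(F)>g(K)$. If $K$ is infinite, then $g(F)\ge1+r(F)>\rho(K)$. For an infinite member $L$, the set $D_L\cup T$ is a tell-tale by $(*)$.

3\. Given an infinite $L\in\mathcal L$, choose a finite $T$ with $D_L\subseteq T\subset L$ which has more elements than any member of $\mathcal A$. A chain $\mathcal E$ as in $(*)$ then lies in $\mathcal L_{\rm fin}$, and (W2) gives $w(\mathcal E)\le\rho(\min\mathcal E)<\rho(L)$. Now apply part 2. □

## 4 Do maximal extensions exist?

The sets $F_n$ of Example 1 form an admissible family for $\mathcal L=\{E\}$ and $k=1$. So it is not enough to take an arbitrary maximal admissible family. It is enough, however, to give priority to small sets.

**Theorem 2.** *Every $k$-nepfi family $\mathcal L$ has a maximal $k$-nepfi extension in which all new languages are finite.*

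*Proof.* Choose families $\mathcal A_0\subseteq\mathcal A_1\subseteq\cdots$ such that $\mathcal A_n$ is maximal among the admissible families of sets with at most $n$ elements. This is possible because admissibility depends only on finite subfamilies. The union $\mathcal A$ is admissible. It includes $\mathcal L_{\rm fin}$, since adding a member of $\mathcal L_{\rm fin}$ never affects admissibility.

*Claim:* If $H\notin\mathcal A$ is finite, there is a chain of at least $k-r(H)$ proper subsets of $H$ in $\mathcal A$.

*Proof of claim:* Let $n=|H|$. The family $\mathcal A_n\cup\{H\}$ is not admissible, so some chain $\mathcal E\subseteq\mathcal L_{\rm fin}\cup\mathcal A_n\cup\{H\}$ containing $H$ has weight at least $k+1$. Its members above $H$ have more than $n$ elements and therefore belong to $\mathcal L$. By (W1), $|\mathcal E_{<H}|\ge k-r(H)$. This proves the claim.

We now verify $(*)$. Let $L\in\mathcal L$ be infinite. Let $\mathcal E_0$ be a longest chain, possibly empty, of members of $\mathcal A$ contained in $L$. It exists because chains in $\mathcal A$ have at most $k$ members. Choose a finite $D$ with $D_L\subseteq D\subset L$ which properly contains every member of $\mathcal E_0$. Then
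$$\text{no }F\in\mathcal A\text{ satisfies }D\subseteq F\subset L. \tag{1}$$
In particular $D\notin\mathcal A$, so the claim and (W3) give $|\mathcal E_0|\ge k-\rho(L)$.

For every $x\notin L$ there is a chain in $\mathcal A$ of at least $k-\rho(L)+1$ subsets of $D\cup\{x\}$. If $D\cup\{x\}\in\mathcal A$, we obtain it by putting this set on top of $\mathcal E_0$. Otherwise we obtain it from the claim, since $r(D\cup\{x\})<\rho(L)$ by (W3).

Take $y\in L\setminus D$ and put $T=D\cup\{y\}$. Let $\mathcal E\subseteq\mathcal A$ be a nonempty chain with $T\subseteq\min\mathcal E$. By (1), $\min\mathcal E$ has an element $x\notin L$. It also has the element $y$, so it properly contains $D\cup\{x\}$. Placing the chain just found below $\mathcal E$, we get
$$k-\rho(L)+1+w(\mathcal E)\le k.$$
Thus $(*)$ holds, and $\mathcal L\cup\mathcal A$ is $k$-nepfi.

No finite language can be added to $\mathcal L\cup\mathcal A$, by Lemma 2(1) and the maximality of the $\mathcal A_n$. By Lemma 1, no infinite language can be added either. □

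Non-effective learners are needed here, since [2, Theorem 7] gives a pfi family without a maximal pfi extension.

## 5 The number of maximal extensions

A family has several maximal extensions when some languages can be added separately but not together. We give names to the minimal situations of this kind among finite languages.

**Definition 4**

- A finite set $F\notin\mathcal L$ is *free* if $\mathcal L\cup\{F\}$ is $k$-nepfi.
- A *conflict* is a finite family $\mathcal C$ of free sets such that $\mathcal L\cup\mathcal C$ is not $k$-nepfi, while $\mathcal L\cup\mathcal C'$ is $k$-nepfi for every $\mathcal C'\subset\mathcal C$.

**Lemma 3.** *A family of free sets is admissible iff it includes no conflict. Every conflict $\mathcal C$ is a chain with at least two members. Moreover, $\mathcal C=\mathcal W\setminus\mathcal L$ for some chain $\mathcal W$ with $w(\mathcal W)\ge k+1$ and $|\mathcal W|\le k+1$.*

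*Proof.* By Lemma 2, the conflicts are the minimal inadmissible families of free sets. This gives the first statement. A conflict has at least two members because its members are free. Take a chain $\mathcal W\subseteq\mathcal L_{\rm fin}\cup\mathcal C$ of weight at least $k+1$. By minimality it includes $\mathcal C$. Deleting one member of $\mathcal C$ leaves a chain of weight at most $k$, so $|\mathcal W|\le k+1$. □

We call such a chain $\mathcal W$ a *witness* for $\mathcal C$.

**Definition 5** A set is *critical* if it belongs to a conflict of which it is not the largest member. Let $\mathcal S_n$ consist of the critical sets that arise in this way from conflicts $\mathcal C$ with $|\max\mathcal C|\le n$. We say that $\mathcal L$ is *tame* if every $\mathcal S_n$ is finite.

For $k=1$, a family $\mathcal A$ is admissible iff $\mathcal L\cup\mathcal A$ is an anti-chain. In that case the free sets are the finite sets incomparable with all members of $\mathcal L$, and the critical sets are the free sets which have a free proper superset.

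**Example 2** Let $k=1$ and partition $\mathbb N$ into infinitely many infinite blocks. Choose pairwise disjoint triples $Y_i$ ($i\in I$), each meeting three blocks. Let $\mathcal L$ consist of the blocks and of the pairs which meet two blocks and lie in no $Y_i$. This family is nepfi, since any two elements of a block form a DFTT for it. The free sets are the triples $Y_i$ and the pairs inside them, and these pairs are the critical sets. A maximal extension adds, for each $i$, either $Y_i$ or its three pairs. Hence $\mathrm{ext}_1(\mathcal L)=2^{|I|}$.

We will see that the critical sets always decide whether the count is finite.

### 5.1 Independent conflicts

We obtain continuum many extensions by making infinitely many independent choices, as is done with disjoint clusters in [2, Theorem 9].

**Lemma 4.** *Let $\mathcal C_0,\mathcal C_1,\ldots$ be conflicts with union $\mathcal U$. Suppose that*

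1. *each $\mathcal C_i$ has two members $A_i\ne B_i$ which belong to no $\mathcal C_j$ with $j\neq i$,*
2. *every conflict included in $\mathcal U$ is included in some $\mathcal C_i$, and*
3. *$\mathcal L\cup\mathcal A$ is $k$-nepfi for every admissible $\mathcal A\subseteq\mathcal U$.*

*Then $\mathcal L$ has $2^{\aleph_0}$ maximal $k$-nepfi extensions in which all new languages are finite.*

*Proof.* For $Z\subseteq\mathbb N$, let
$$\mathcal A_Z=\mathcal U\setminus\big(\{A_i:i\in Z\}\cup\{B_i:i\notin Z\}\big).$$
By condition 2 and the minimality of conflicts, the $\mathcal C_i$ are the only conflicts in $\mathcal U$. So $\mathcal A_Z$ is admissible, and $\mathcal L\cup\mathcal A_Z$ is $k$-nepfi by condition 3. Extend it to a maximal family by Theorem 2. If $i$ belongs to exactly one of $Z$ and $Z'$, then $\mathcal C_i\subseteq\mathcal A_Z\cup\mathcal A_{Z'}$ by condition 1. Hence different sets $Z$ give different maximal families. □

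We need the infinite $\Delta$-system lemma [3]: an infinite family of sets with at most $n$ elements each has an infinite subfamily in which all pairwise intersections are equal.

**Proposition 1** *If $\mathcal L$ is not tame, it has $2^{\aleph_0}$ maximal $k$-nepfi extensions in which all new languages are finite.*

*Proof.* Suppose $\mathcal S_n$ is infinite. A finite set has only finitely many subsets, so there are conflicts $\mathcal C_0,\mathcal C_1,\ldots$ whose largest members $B_i$ have at most $n$ elements and whose second largest members $A_i$ are pairwise distinct. For the same reason, the $B_i$ take infinitely many values.

Passing to a subsequence, we may assume that there is a finite set $R$ with $B_i\cap B_j=R$ for all $i\ne j$. Passing to a further subsequence, we may assume that $A_i\nsubseteq R$ for all $i$, and that $\mathcal K=\{F\in\mathcal C_i:F\subseteq R\}$ does not depend on $i$.

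A member of $\mathcal C_i\setminus\mathcal K$ has an element in $B_i\setminus R$. It is therefore not a subset of any member of $\mathcal C_j$ for $j\ne i$. This applies to $A_i$ and $B_i$, giving condition 1 of Lemma 4. It also shows that a chain in $\bigcup_i\mathcal C_i$ meets $\mathcal C_i\setminus\mathcal K$ for at most one $i$, giving condition 2. Condition 3 follows from Lemma 2(3). □

### 5.2 Tame families

A tame family may still have conflicts among larger and larger sets. To use them, we have to show that sets of very different sizes cannot belong to one conflict, and that the failure in Example 1 cannot occur. The next lemma holds for every $k$-nepfi family. Its proof exchanges the upper parts of two chains.

**Lemma 5.** *Let $\mathcal W$ be a witness for a conflict $\mathcal C$. Let $A\subset B$ be consecutive members of $\mathcal W$ with $\min\mathcal C\subseteq A$ and $B\subseteq\max\mathcal C$. Then every $H$ with $A\subset H\subset B$ is free.*

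*Proof.* If $H\in\mathcal L$, then replacing $\min\mathcal C$ by $H$ in $\mathcal W$ gives a chain of the same weight. This contradicts the admissibility of $\mathcal C\setminus\{\min\mathcal C\}$. So $H\notin\mathcal L$.

Let $\mathcal W^-$ consist of the members of $\mathcal W$ contained in $A$, and let $\mathcal W^+$ consist of those containing $B$. Then $w(\mathcal W)=|\mathcal W^-|+w(\mathcal W^+)$.

Take any chain $\mathcal E\subseteq\mathcal L_{\rm fin}\cup\{H\}$ containing $H$. Both $\mathcal E_{<H}\cup\mathcal W^+$ and $\mathcal W^-\cup\mathcal E_{>H}$ are chains in $\mathcal L_{\rm fin}\cup\mathcal C$. The first omits $\min\mathcal C$ and the second omits $\max\mathcal C$, so both have weight at most $k$. The largest member of the second is a subset of $\max\mathcal E$. Therefore
$$|\mathcal E_{<H}|+w(\mathcal W^+)\le k,\qquad |\mathcal W^-|+|\mathcal E_{>H}|+r(\max\mathcal E)\le k.$$
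Adding these gives $w(\mathcal E)-1+w(\mathcal W)\le2k$, and hence $w(\mathcal E)\le k$. So $\{H\}$ is admissible, and $H$ is free by Lemma 2(3). □

**Lemma 6.** *Let $\mathcal L$ be tame. There is a non-decreasing function $b:\mathbb N\to\mathbb N$, with $b(n)\ge n$, which has the following property. If $A\subseteq B$ are finite and all sets strictly between them are free, then $|B|\le b(|A|)$.*

*Proof.* The set $U_n=\bigcup\mathcal S_{n+k+1}$ is finite. Put $b(n)=n+k+1+|U_n|$, and let $A,B$ be as stated, with $|A|=n$. We may assume $|B\setminus A|\ge k+2$.

For $x\in B\setminus A$, choose sets
$$A\cup\{x\}=H_1\subset H_2\subset\cdots\subset H_{k+1}\subset B,\qquad |H_j|=n+j.$$
They form an inadmissible family of free sets, so they include a conflict. Its smallest member belongs to $\mathcal S_{n+k+1}$ and contains $x$. Thus $B\setminus A\subseteq U_n$. □

We write $b^k$ for the $k$-fold iterate of $b$.

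**Corollary 1** *If $\mathcal L$ is tame, every conflict $\mathcal C$ satisfies $|\max\mathcal C|\le b^k(|\min\mathcal C|)$.*

*Proof.* A witness leads from $\min\mathcal C$ to $\max\mathcal C$ in at most $k$ steps. Apply Lemmas 5 and 6 to each step. □

We can now describe all extensions of a tame family.

**Proposition 2** *Let $\mathcal L$ be tame. Its $k$-nepfi extensions are exactly the families $\mathcal L\cup\mathcal A$, where $\mathcal A$ is a family of free sets which includes no conflict.*

*Proof.* Lemma 6 implies that

$$\text{if }X\text{ is infinite and }D\subset X\text{ is finite, some finite }H\text{ with }D\subseteq H\subset X\text{ is not free.}\tag{2}$$

By Lemma 1, no infinite language can be added to $\mathcal L$. So every $k$-nepfi extension has the stated form.

Conversely, let $\mathcal A$ be as stated. It is admissible by Lemma 3, and it remains to verify $(*)$. Let $L\in\mathcal L$ be infinite. By (2), some finite $D$ with $D_L\subseteq D\subset L$ is not free. By (W3), $D\notin\mathcal L$ and $r(D)=\rho(L)$. Hence $\{D\}$ is inadmissible by Lemma 2(3), and (W1) yields a chain $\mathcal E_0\subseteq\mathcal L_{\rm fin}$ of at least $k-\rho(L)$ proper subsets of $D$.

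Choose a finite $T$ with $D\subseteq T\subset L$ and $|T|>b(|D|+1)$. Suppose, for a contradiction, that a nonempty chain $\mathcal E\subseteq\mathcal L_{\rm fin}\cup\mathcal A$ has minimum $B\supseteq T$ and weight at least $\rho(L)$. If $B\subset L$, then $\mathcal E_0\cup\{B\}$ has weight at least $k+1$ by (W3), contradicting admissibility. So there is $x\in B\setminus L$. Put $A=D\cup\{x\}$.

We show that every $H$ with $A\subset H\subset B$ is free. First, $H\notin\mathcal L$, because the chain $\mathcal E_0\cup\{H\}\cup\mathcal E$ has weight at least $k+1$. Next, let $\mathcal G\subseteq\mathcal L_{\rm fin}\cup\{H\}$ be a chain containing $H$. The chain $\mathcal G_{<H}\cup\mathcal E$ has weight at most $k$, so $|\mathcal G_{<H}|\le k-\rho(L)$. Since $x\in H$, (W3) gives $r(H)\le\rho(L)-1$. By (W1), $w(\mathcal G)\le k$. Thus $\{H\}$ is admissible and $H$ is free.

Lemma 6 now gives $|T|\le|B|\le b(|D|+1)$, contrary to the choice of $T$. □

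### 5.3 Arbitrary families

We come to the main result.

**Theorem 3.** *Let $k\ge1$ and let $\mathcal L$ be any $k$-nepfi family.*

1. *If $\mathcal L$ has a finite number $s$ of critical sets, then $1\le\mathrm{ext}_k(\mathcal L)\le2^s$. In this case no $k$-nepfi extension of $\mathcal L$ contains a new infinite language.*
2. *If $\mathcal L$ has infinitely many critical sets, then $\mathrm{ext}_k(\mathcal L)=2^{\aleph_0}$. In this case $2^{\aleph_0}$ of the maximal extensions add only finite languages.*

*Proof.* 1. The lower bound is Theorem 2. The family $\mathcal L$ is tame, so Proposition 2 describes its extensions, and they add only finite languages.

Let $\mathcal L\cup\mathcal A$ and $\mathcal L\cup\mathcal A'$ be maximal extensions, where $\mathcal A$ and $\mathcal A'$ consist of free sets and have the same critical members. Suppose a conflict is included in $\mathcal A\cup\mathcal A'$. All its members except the largest are critical, so they lie in both families. The conflict is then included in whichever family contains its largest member, which is impossible. Hence $\mathcal L\cup\mathcal A\cup\mathcal A'$ is $k$-nepfi by Proposition 2, and maximality gives $\mathcal A=\mathcal A'$. A maximal extension is thus determined by the critical sets it contains.

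2\. The upper bound was noted in Section 2. For the lower bound, Proposition 1 allows us to assume that $\mathcal L$ is tame.

If every conflict had a smallest member of size at most $n$, then by Corollary 1 all critical sets would lie in the finite family $\mathcal S_{b^k(n)}$. So these sizes are unbounded, and we can choose conflicts $\mathcal C_0,\mathcal C_1,\ldots$ with
$$|\min\mathcal C_{i+1}|>b^k(|\max\mathcal C_i|).$$
They are pairwise disjoint, so condition 1 of Lemma 4 holds. Consider a conflict in their union whose smallest member lies in $\mathcal C_i$. By Corollary 1, the sizes of its members lie between $|\min\mathcal C_i|$ and $b^k(|\max\mathcal C_i|)$. It is therefore included in $\mathcal C_i$, which is condition 2. Condition 3 holds by Proposition 2, and Lemma 4 completes the proof. □

The count does not change if we admit only recursive languages, or only languages from some other class which includes $\mathcal L$ and all finite sets. Indeed, by Lemma 1 a family maximal within such a class is maximal outright, and in both cases of the theorem the count is attained by adding finite languages. The dichotomy also survives if the empty language is forbidden, since this amounts to replacing $\mathcal L$ and $k$ by $\mathcal L\cup\{\emptyset\}$ and $k+1$.

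Taking $k=1$ we obtain the conjecture of [2].

**Corollary 2** *Every nepfi family $\mathcal L$, and in particular every pfi family, has either a positive finite number or $2^{\aleph_0}$ maximal nepfi extensions. Let $\mathcal P$ be the family of finite sets incomparable with all members of $\mathcal L$. The number is finite iff all but finitely many members of $\mathcal P$ are $\subseteq$-maximal in $\mathcal P$.*

A family without a chain of $k+1$ members is called *$k$-Sperner*. Over a finite universe, the maximal ones are known as saturated $k$-Sperner systems [5, 10]. Admitting only finite languages in Theorem 3 gives the following statement, whose case $k=1$ is the theorem of [13].

**Corollary 3** *In the poset of finite subsets of $\mathbb N$, every $k$-Sperner family extends to either a positive finite number or $2^{\aleph_0}$ maximal $k$-Sperner families.*

### 5.4 Which numbers occur?

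We now show that every value allowed by Theorem 3 is attained. We use the familiar device of coding a binary expansion by a graph in which each vertex is joined to all earlier vertices or to none.

**Theorem 4.** *For every $k\ge1$, the values of $\mathrm{ext}_k$ on $k$-nepfi families are exactly the positive integers and $2^{\aleph_0}$. Each value is attained by a decidable family of finite languages.*

*Proof.* Theorem 3 excludes all other values. For the empty family every chain of $k+1$ sets is a conflict, so $2^{\aleph_0}$ is attained. It remains to attain each integer $n\ge1$.

First let $k=1$. For $n=1$, let $\mathcal L$ be the family of all singletons. For $n\ge2$, write
$$n-1=\sum_{i\in I}2^{i-1},\qquad m\in I\subseteq\{1,\ldots,m\}.$$
Consider the graph on $V=\{0,\ldots,m\}$ whose edges are the pairs $\{j,i\}$ with $j<i$ and $i\in I$. Since $m\in I$, every vertex lies on an edge. Let $u,v,z$ be the numbers $m+1,m+2,m+3$, and let $\mathcal L$ consist of

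(a) the pairs in $V$ which are not edges, and the triples in $V$ which are triangles;

(b) the sets $e\cup\{v\}$, where $e$ is an edge;

(c) the sets $\{z,v\}$, $\{u,v\}$, $\{u,z,0\}$, and $\{u,i\}$ for $1\le i\le m$;

(d) the singletons $\{x\}$ with $x>m+3$.

No listed pair lies in a listed triple, and the singletons lie in no other member. So $\mathcal L$ is an anti-chain, and hence nepfi.

Let $F$ be free. By (d), $F\subseteq V\cup\{u,v,z\}$. If $u\in F$, then (c) forces $F\subseteq\{u,z,0\}$, which is impossible. By (a), $F\cap V$ is empty, a single vertex or an edge. By (b) we must then have $z\in F$. Now (c) gives $v\notin F$ and $F\cap V\nsubseteq\{0\}$. Thus $F$ is one of the sets
$$\{z,i\}\quad(1\le i\le m),\qquad e\cup\{z\}\quad(e\text{ an edge}).$$
Conversely, each of these is incomparable with all members of $\mathcal L$. There are finitely many free sets, so $\mathcal L$ is tame. By Proposition 2, we have to count the maximal anti-chains $\mathcal A$ of free sets.

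Such an $\mathcal A$ is determined by $U=\{i\in\{1,\ldots,m\}:\{z,i\}\notin\mathcal A\}$, because it contains $e\cup\{z\}$ iff $e\subseteq U\cup\{0\}$. Every $U\subseteq\{1,\ldots,m\}$ defines an anti-chain in this way. That anti-chain is maximal iff every $i\in U$ lies on an edge inside $U\cup\{0\}$.

This condition holds for $U=\emptyset$. For nonempty $U$ it holds iff $\max U\in I$, since a vertex in $I$ is joined to all smaller vertices and a vertex outside $I$ to none of them. The number of suitable sets $U$ is therefore $1+\sum_{i\in I}2^{i-1}=n$.

Now let $k\ge2$. With $\mathcal L$ as above, put
$$\mathcal L^+=\mathcal L\cup\{F\subseteq\mathbb N:4\le|F|\le k+2\}.$$
This family is $k$-nepfi. Every four-element set contains a member of $\mathcal L$, since for $k=1$ both the free sets and the members of $\mathcal L$ have at most three elements. So a language with more than $k+2$ elements lies strictly above a chain of $k$ members of $\mathcal L^+$ and cannot be added. A family $\mathcal A$ of sets with at most three elements can be added iff $\mathcal L\cup\mathcal A$ is an anti-chain. Hence $\mathrm{ext}_k(\mathcal L^+)=\mathrm{ext}_1(\mathcal L)=n$. □

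## 6 Infinite bounds on the guesses

Following Freivalds and Smith [4], the number of guesses can also be bounded by an ordinal $\alpha$. Call a family *$\alpha$-nepfi* if some learner, on every presentation of every member, labels its guesses with strictly decreasing ordinals below $\alpha$ and makes a correct last guess. For finite $\alpha\geq 1$ this agrees with Definition 1. In contrast with Theorem 2, we have the following.

**Theorem 5.** *If $\alpha$ is infinite, no $\alpha$-nepfi family is maximal.*

*Proof.* Theorem 1 holds for gradings with values in the ordinals below $\alpha$. In the first half of its proof, let $g(L)$ be the least label of a last guess on a presentation of $L$, and take $\tau$ from a presentation attaining it. In the second half, label the guess $L$ with $g(L)$.

The empty family is not maximal, so let $\mathcal L$ be a nonempty family with such a grading $g$. Take $L\in\mathcal L$ of least grade. Its tell-tale $D_L$ lies in no other member. Choose a finite $F\supseteq D_L$ with $F\ne L$, and note that $F\notin\mathcal L$.

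One of the languages $F$ and $L$ has an element $x$ outside the other. Give that language grade $0$ and tell-tale $D_L\cup\{x\}$. Give the other grade $1$ and tell-tale $D_L$. Every remaining $K\in\mathcal L$ keeps its tell-tale and receives grade $2+g(K)$, which is below $\alpha$ because $\alpha$ is infinite. This is a grading of $\mathcal L\cup\{F\}$, so $\mathcal L$ is not maximal. □
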